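# The Identification Capacity of Memoryless Channels with Sublinear Capacity-Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han proved that the identification capacity, the resolvability and the capacity of a real-input channel with the strong converse property coincide if two doubly exponential growth rates vanish, those of the input range and of the Fisher information. We determine how far this condition can be relaxed for stationary memoryless channels with an additive nonnegative cost, a free letter, and a positive, finite, sublinear capacity-cost function $C(\Gamma)$. If the strong converse holds at every cost level, the coincidence persists while both rates are at most $\Gamma C'(\Gamma)$. A smooth Gaussian example shows that this threshold is exact for either rate. For the same class of channels, with standard Borel alphabets and with neither smoothness nor a strong converse, we give an exact formula for the identification capacity with vanishing errors. It implies that the optimistic identification capacity, when finite, follows $C(\Gamma)$ up to a critical cost and then continues along a tangent line. The ordinary identification capacity obeys this law under a regularity condition, but not in general.

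# 1 Introduction

Ahlswede and Dueck [1] discovered in 1989 that the number of messages identifiable over a channel is doubly exponential in the blocklength. Han and Verdú [3, 4] proved the strong converse for finite input alphabets by approximating each codeword with a short list of input words and counting the lists. The least rate of such a list is the *resolvability*.

Han [5] carried this argument over to real inputs with a cost constraint $\Gamma$. Suppose that the admissible inputs lie in a cube whose edge length, and on which the Fisher information, are at most $\exp(e^{n\theta+o(n)})$. His theorem says that if $\theta=0$ and the strong converse holds, then the identification capacity and the resolvability both equal the channel capacity $C(\Gamma)$. For $\theta>0$ his counting gives the upper bound $C(\Gamma)+\theta$.

Burnashev [6] gave other sufficient conditions for additive noise. He also showed that Gaussian and Poisson channels of unlimited bandwidth have infinite identification capacity. Watanabe [9], following Steinberg [7] and Hayashi [8], removed the strong converse assumption for finite alphabets and vanishing errors. Liu et al. [10] refined Han's quantization for the Gaussian channel. We know of no earlier formula for a stationary memoryless channel whose identification capacity with vanishing errors is finite and exceeds $C(\Gamma)$.

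This paper treats stationary memoryless channels with an additive nonnegative cost, a free letter, and $0<C(\Gamma)=o(\Gamma)$. The bound $C(\Gamma)+\theta$ spends the budget twice, once on transmission and once on reaching the expensive letters. Charging it only once leads to

$$T_\beta(\Gamma)=\max_{0\le\gamma\le\Gamma}\{C(\Gamma-\gamma)+\beta\gamma\},\tag{1.1}$$

which is the curve $C$ continued along its supporting line of slope $\beta$.

In Sections 2∼5 we obtain an exact formula for the identification capacity with vanishing errors. Its optimistic version always equals $T_\beta(\Gamma)$, where $\beta\in[0,\infty]$ is a doubly logarithmic metric entropy per unit cost.

In Section 6 we return to real inputs and assume the strong converse at every cost level. We show that Han's condition $\theta=0$ can be replaced by

$$\theta\le\Gamma C'(\Gamma),$$

where $C'$ is the left derivative. We then construct a power-constrained Gaussian channel for which his conclusion fails exactly when this inequality fails. Channels with linearly growing $C(\Gamma)$ are not treated.

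# 2 Channel capacity with input cost

Let $\mathcal X,\mathcal Y$ be standard Borel spaces and $W_x=W(\cdot|x)$ a stationary memoryless channel. For a word $\mathbf x$, write $W_{\mathbf x}=W_{x_1}\times\cdots\times W_{x_n}$. Let $c:\mathcal X\to[0,\infty)$ be measurable, with $c(x_0)=0$ for some $x_0$. For $\Gamma>0$ put

$$\mathcal X^n(\Gamma)=\Big\{\mathbf x\ \Big|\ \sum_i c(x_i)\le n\Gamma\Big\},\qquad C(\Gamma)=\sup_{X:\,\mathrm Ec(X)\le\Gamma}I(X;Y).$$

Logarithms are natural. **Throughout the paper** we assume

$$0<C(\Gamma)<\infty\quad(\forall\Gamma>0),\qquad\lim_{\Gamma\to\infty}C(\Gamma)/\Gamma=0.\tag{2.1}$$

We define $C(0)$ by continuity, so that $C$ is continuous, concave and nondecreasing on $[0,\infty)$.

Every input on $\mathcal X^n(\Gamma)$ satisfies $I(X^n;Y^n)\le nC(\Gamma)$. Every rate below $C(\Gamma)$ is achieved by codes in $\mathcal X^n(\Gamma)$ with vanishing maximal error (cf. Gallager [11]).

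The *strong converse property* at $\Gamma$ means that the average error tends to one at every rate above $C(\Gamma)$. By [5, Theorems 2.2, 2.3], it implies

$$\lim_{n\to\infty}\ \sup_{X^n\in\mathcal X^n(\Gamma)}\Pr\{i(X^n;Y^n)>n(C(\Gamma)+\varepsilon)\}=0\quad(\forall\varepsilon>0),\tag{2.2}$$

where $i$ is the information density. The supremum is justified by taking a nearly worst input for each $n$. We shall also use the elementary bound $\mathrm E_P[\log(dP/dQ)]^+\le D(P\|Q)+1$.

The first lemma is the usual Kuhn–Tucker condition (cf. [11], Kemperman [12]).

**Lemma 2.1** Let $\{P_x\}$ be a finite family of distributions, and $I(\pi)$ its mutual information under the input distribution $\pi$. Let $f$ be a real function and $m=\max_\pi\{I(\pi)-\mathrm E_\pi f\}$. Then some distribution $Q$ satisfies $D(P_x\|Q)\le m+f(x)$ for all $x$.

*Proof:* Let $\pi$ be a maximizer, and let $Q^{(\epsilon)}$ be the output of $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\delta_x$. Since $I(\pi_\epsilon)\ge(1-\epsilon)I(\pi)+\epsilon D(P_x\|Q^{(\epsilon)})$, maximality gives $D(P_x\|Q^{(\epsilon)})\le m+f(x)$. Let $\epsilon\downarrow0$ and use lower semicontinuity. □

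For $s>0$ set $C^*(s)=\sup_{\Gamma\ge0}\{C(\Gamma)-s\Gamma\}$. It is nonnegative, and finite by (2.1). For each finite $\mathcal A\subset\mathcal X$, Lemma 2.1 gives a distribution $Q_s$ with

$$D(W_x\|Q_s)\le C^*(s)+sc(x)\quad(\forall x\in\mathcal A).\tag{2.3}$$

For any $\Gamma,\eta>0$ there is an $s>0$ with

$$C^*(s)+s\Gamma\le C(\Gamma)+\eta,\tag{2.4}$$

for instance $s=C'(\Gamma)+\eta/\Gamma$.

Let $d(P,Q)=\int|dP-dQ|$ be the variational distance and $B(P,Q)=\int\sqrt{dP\,dQ}$ the affinity. Write $P\wedge Q$ for the minimum of two measures and $|\cdot|$ for total mass. We have $|P\wedge Q|\le B(P,Q)$, and $B^2+(d/2)^2\le1$ for distributions.

**Lemma 2.2** Suppose that distributions $P_1,\dots,P_m$ have pairwise affinities at most $a$, and that each has affinity at least $\rho$ with one distribution $R$. If $\rho^2>a$, then $m\le1/(\rho^2-a)$.

*Proof:* By the Cauchy–Schwarz inequality, $m^2\rho^2\le\|\sum_i\sqrt{dP_i}\|_2^2\le m+m^2a$. □

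# 3 Identification capacity with input cost

An $(n,N,\mu,\lambda,\Gamma)$ *identification code* consists of distributions $\pi_1,\dots,\pi_N$ on $\mathcal X^n(\Gamma)$ and sets $\mathcal D_1,\dots,\mathcal D_N\subset\mathcal Y^n$ such that

$$\pi_iW^n(\mathcal D_i)\ge1-\mu,\qquad\pi_jW^n(\mathcal D_i)\le\lambda\quad(j\ne i).$$

**Definition 3.1 (Identification capacity)** $D(\mu,\lambda,\Gamma)$ is the supremum of $\liminf_n\frac1n\log\log N_n$ over sequences of $(n,N_n,\mu_n,\lambda_n,\Gamma)$ codes with $\limsup\mu_n\le\mu$ and $\limsup\lambda_n\le\lambda$. The *optimistic* capacity $D^\dagger(\mu,\lambda,\Gamma)$ uses $\limsup_n\frac1n\log\log N_n$ instead (cf. Ahlswede [13]).

The first of these is the capacity used in [5]. The direct theorem of Ahlswede and Dueck, in the form of [5, Theorem 3.1], states that

$$D(0,0,\Gamma)\ge C(\Gamma).\tag{3.1}$$

We now measure how many letters can be told apart at a given price. Put $\Delta(x,x')=-\log B(W_x,W_{x'})$.

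**Definition 3.2** A set $\mathcal U\subset\mathcal X$ is $\tau$-*separated* if

$$\Delta(u,u')>\tau\,(1+\max\{c(u),c(u')\})\quad\text{for all distinct }u,u'\in\mathcal U.$$

Let $K(b,\tau)$ be the supremum of the sizes of finite $\tau$-separated subsets of $\{c\le b\}$. Define

$$H(b,\tau)=\log(1+\log K(b,\tau)),$$

$$\Phi_n(t,\Gamma)=\sup_{0\le\gamma\le\Gamma}\Big\{C(\Gamma-\gamma)+\frac1nH\Big(n\gamma,\frac tn\Big)\Big\}.\tag{3.2}$$

These quantities may be infinite. Note that $\Phi_n$ is nonincreasing in $t$.

Separation provides a test for each pair of letters, whereas identification needs one test against all competitors. Colomer et al. [14] bridged this gap for product distributions on a finite output alphabet. The next lemma does so for any output alphabet, by passing to a subfamily in the spirit of the wringing technique [15]. Its last step is the coloring construction of Ahlswede and Dueck [2].

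**Lemma 3.1** Let $0<\eta<1/4$ and $I\ge1$. Let $x\mapsto P_x$ be a channel with $K$ inputs, capacity at most $I$, and pairwise affinities at most $\eta^2/2$. Suppose that

$$\ell\equiv\eta^3(\log K)/I\ge8.$$

Let a second, independent channel carry a transmission code of size $M$ and maximal error at most $\eta$. Then the two channels together, using only these inputs and codewords, carry an identification code with both errors at most $4\eta$ and $\log N\ge\ell M/4$.

*Proof:* Let $\mathrm{Cap}(\mathcal S)$ be the capacity of the first channel restricted to $\mathcal S$. Choose a nonempty $\mathcal S$ maximizing

$$\log|\mathcal S|-\frac{\log K}{2I}\,\mathrm{Cap}(\mathcal S).$$

Comparison with the full input set gives $|\mathcal S|\ge\sqrt K\ge4/\eta^2$. By Lemma 2.1 there is a $Q$ with $D(P_x\|Q)\le\mathrm{Cap}(\mathcal S)$ for all $x\in\mathcal S$.

For an event $E$, let $\mathcal S_E=\{x\in\mathcal S\mid P_x(E)>Q(E)+\eta\}$. If $\pi$ is a distribution on $\mathcal S_E$ with output $P_\pi$, Pinsker's inequality gives

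$$I(\pi)=\sum_x\pi(x)D(P_x\|Q)-D(P_\pi\|Q)\le\mathrm{Cap}(\mathcal S)-2\eta^2.$$

The maximality of $\mathcal S$ therefore implies

$$|\mathcal S_E|\le e^{-\ell/\eta}|\mathcal S|\quad\text{for every }E.\tag{3.3}$$

By Lemma 2.2, at most $2/\eta^2$ members of $\mathcal S$ have $B(P_x,Q)\ge\eta$. The others form a set $\mathcal S_0$ with $|\mathcal S_0|\ge|\mathcal S|/2$. For $x\in\mathcal S_0$, the event $E_x=\{dP_x>dQ\}$ satisfies

$$P_x(E_x^c)+Q(E_x)=|P_x\wedge Q|<\eta.$$

By (3.3), the fraction of $x'\in\mathcal S_0$ with $P_{x'}(E_x)>2\eta$ is at most $2e^{-\ell/\eta}$.

Set $N=\lceil e^{\ell M/4}\rceil$. Draw $x_{im}$ ($i\le N$, $m\le M$) independently and uniformly from $\mathcal S_0$. Call a pair $i\ne j$ *bad* if $P_{x_{jm}}(E_{x_{im}})>2\eta$ for more than $\eta M$ values of $m$. This has probability at most

$$2^M(2e^{-\ell/\eta})^{\eta M}\le e^{-3\ell M/4}<N^{-2}.$$

Hence some choice has no bad pair.

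To send $i$, pick $m$ uniformly, send $x_{im}$ over the first channel, and transmit $m$ over the second. Decoder $i$ estimates $\hat m$ and accepts if the first output lies in $E_{x_{i\hat m}}$. The two errors are at most $2\eta$ and $\eta+\eta+2\eta$. □

**Theorem 3.1 (Direct theorem)** For every $\Gamma>0$,

$$D(0,0,\Gamma)\ge\lim_{t\to\infty}\liminf_{n\to\infty}\Phi_n(t,\Gamma),\qquad D^\dagger(0,0,\Gamma)\ge\lim_{t\to\infty}\limsup_{n\to\infty}\Phi_n(t,\Gamma).$$

*Proof:* Fix $0<\eta<1/4$ and put

$$\sigma=\frac\eta4\min\{1,\Gamma\},\qquad t=\frac2\sigma\log\frac2{\eta^2},\qquad n'=\lfloor(1-\eta)n\rfloor.$$

Let $0\le\gamma\le\Gamma$, and let $\mathcal U\subset\{c\le n'\gamma\}$ be finite, nonempty and $(t/n')$-separated. We claim that for all large $n$, uniformly in $\gamma$ and $\mathcal U$, there is an $(n,N,4\eta,4\eta,\Gamma)$ code with

$$\log\log N\ge n'C(\Gamma-\gamma)+\log(1+\log|\mathcal U|)-2\eta n.\tag{3.4}$$

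If $\log|\mathcal U|<n^3$, this follows from (3.1). So let $\log|\mathcal U|\ge n^3$.

For some $b\in\{1,2,4,\dots\}$, the set $\mathcal U'=\{u\in\mathcal U\mid b\le1+c(u)<2b\}$ has size at least $|\mathcal U|/(1+\log_2(1+n\Gamma))$. Repeat each letter of $\mathcal U'$ exactly $k=\max\{1,\lfloor\sigma n'/b\rfloor\}$ times. The resulting words have three properties.

- Their length is at most $n-n'$, and their cost is at most $\max\{n'\gamma,2\sigma n'\}$.
- Their outputs have pairwise affinities at most $e^{-ktb/n'}\le e^{-\sigma t/2}=\eta^2/2$.
- They form a channel of capacity at most $nC(\Gamma)\le n^2$.

Since $n\ge(1+\eta)n'$, the unspent budget is at least $n'(\Gamma-\gamma+\eta\Gamma/2)$. Let $\Gamma'$ be the least positive multiple of $\eta\Gamma/2$ that is at least $\Gamma-\gamma$. Only finitely many values of $\Gamma'$ occur. Hence, for large $n$, there is a transmission code in $\mathcal X^{n'}(\Gamma')$ with maximal error at most $\eta$ and $\log M\ge n'(C(\Gamma-\gamma)-\eta)$.

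Apply Lemma 3.1 with $I=n^2$, filling unused positions with $x_0$. It gives $\log\log N\ge\log M+\log\log|\mathcal U|-O(\log n)$, which proves (3.4).

Taking the supremum over $\gamma$ and $\mathcal U$ turns the right-hand side of (3.4) into $n'\Phi_{n'}(t,\Gamma)-2\eta n$. As $n$ grows, $n'$ runs through all large integers. Letting $\eta\to0$ slowly with $n$ proves both inequalities. □

# 4 Converse theorem with input cost

The counting argument of [4, 5] uses one list length and one quantizer. We use a separate pair for each level of the largest letter cost. The truncation of the channel below is Steinberg's partial resolvability [7]. The auxiliary output distribution, and its selection by a minimax argument, follow Watanabe [9].

**Lemma 4.1** Let $\mathcal F_1,\dots,\mathcal F_J$ be disjoint finite sets of input words. For each $j$, suppose we have a distribution $Q^{(j)}$ on $\mathcal Y^n$, numbers $r_j\ge0$ and $k_j\ge1$, and a map $\mathbf x\mapsto\mathbf u(\mathbf x)$ taking at most $k_j$ values on $\mathcal F_j$, such that

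$$\big|W_{\mathbf x}\wedge W_{\mathbf u(\mathbf x)}\wedge e^{r_j}Q^{(j)}\big|\ge\rho\quad(\forall\mathbf x\in\mathcal F_j).\tag{4.1}$$

Let $\pi_1,\dots,\pi_N$ be distributions on $\bigcup_j\mathcal F_j$ whose outputs have pairwise affinities at most $a<\rho^2$. Then

$$\log N\le\kappa\max_je^{r_j}\log(k_j+1),$$

where $\kappa$ depends only on $a,\rho,J$.

*Proof:* Choose $0<\zeta<\rho$ with $\rho_1\equiv(\rho-\zeta)^2/(1+\zeta)>a$. Put $M_j=\lceil J^2\zeta^{-2}e^{r_j}\rceil$, and for $\mathbf x\in\mathcal F_j$ put $V_{\mathbf x}=W_{\mathbf u(\mathbf x)}\wedge e^{r_j}Q^{(j)}$.

Fix $\pi=\pi_i$ and let $V=\sum_{\mathbf x}\pi(\mathbf x)V_{\mathbf x}$. By (4.1), $|\pi W^n\wedge V|\ge\rho$. Draw $\mathbf X_1,\mathbf X_2,\dots$ independently from $\pi$, and set

$$R_j=\frac1{M_j}\sum_{m\le M_j}\mathbf 1\{\mathbf X_m\in\mathcal F_j\}V_{\mathbf X_m}.$$

Each summand has mass at most one and $Q^{(j)}$-density at most $e^{r_j}$. Bounding the $L^1(Q^{(j)})$ norm by the $L^2(Q^{(j)})$ norm gives

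$$\mathrm E\,d(R_j,\mathrm ER_j)\le\sqrt{e^{r_j}/M_j}\le\zeta/J.$$

So some realization $R=\sum_jR_j$ has $d(R,V)\le\zeta$. It satisfies $|R|\le1+\zeta$ and $|\pi W^n\wedge R|\ge\rho-\zeta$. Hence $B(\pi W^n,R/|R|)^2\ge\rho_1$.

Over all $i$, there are at most $\prod_j(k_j+1)^{M_j}$ possible measures $R$. By Lemma 2.2, each serves at most $1/(\rho_1-a)$ values of $i$. Taking logarithms finishes the proof. □

We next construct the classes and the map $\mathbf u$. Fix $\Gamma,t,\varepsilon>0$ and an integer $J\ge1$, and let $\mathcal A\subset\mathcal X$ be finite.

Scan $\mathcal A$ in order of nondecreasing cost. Keep $x$ if $\Delta(x,u)>\frac tn(1+c(x))$ for every letter $u$ kept earlier. The kept set is $(t/n)$-separated, and each $x\in\mathcal A$ has a kept letter $u(x)$ with

$$c(u(x))\le c(x),\qquad\Delta(x,u(x))\le\frac tn(1+c(x)).\tag{4.2}$$

Let $\mathbf u(\mathbf x)$ be the letterwise image of $\mathbf x$. For $\mathbf x\in\mathcal A^n\cap\mathcal X^n(\Gamma)$ we have

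$$\sum_i\Delta(x_i,u(x_i))\le L\equiv t(1+\Gamma).\tag{4.3}$$

Put $\gamma_j=j\Gamma/J$ and $\Gamma_j=\Gamma-\gamma_{j-1}$. Partition $\mathcal A^n\cap\mathcal X^n(\Gamma)$ into $\mathcal F_1,\dots,\mathcal F_J$ so that the largest letter cost of each word in $\mathcal F_j$ lies in $[n\gamma_{j-1},n\gamma_j]$. Call the first letter of largest cost the *top letter*. The remaining letters of a word in $\mathcal F_j$ cost at most $n\Gamma_j$ in total. We take

$$k_j=K(n\gamma_j,t/n)^n,\qquad r_j=n(C(\Gamma_j)+\varepsilon).\tag{4.4}$$

**Lemma 4.2** (a) There are $\rho>0$ and $n_0$, both independent of $\mathcal A$, such that (4.1) holds for all $n\ge n_0$ with suitable $Q^{(j)}$.

(b) If the strong converse holds at every cost level and $L<1/4$, we may take $\rho=1-2\sqrt L$.

*Proof:* (a) Fix $j$ and a small $0<\eta<1/2$. Take $s$ from (2.4) at $\Gamma_j$, and let $s'>0$ be specified below. Put $Q=(1-\eta)Q_s+\eta Q_{s'}$ and $Q^{(j)}=Q^n$. By (2.3), for $x\in\mathcal A$,

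$$D(W_x\|Q)\le\psi(c(x)),$$

where

$$\psi(b)=\min\Big\{C^*(s)+sb+2\eta,\ \ C^*(s')+s'b+\log\frac1\eta\Big\}.$$

Let $\mathbf x\in\mathcal F_j$ and $\mathbf u=\mathbf u(\mathbf x)$. Write $B_i=B(W_{x_i},W_{u_i})$, so that $\prod_iB_i\ge e^{-L}$. Define distributions

$$dG_i=B_i^{-1}\sqrt{dW_{x_i}\,dW_{u_i}},\qquad G=G_1\times\cdots\times G_n.$$

The average of $W_{x_i}$ and $W_{u_i}$ dominates $B_iG_i$, so it equals $B_iG_i+(1-B_i)G_i'$ for some distribution $G_i'$. The mutual information between this mixture and its binary label is at most the binary entropy $h(B_i)$. Using (4.2) and convexity, we get

$$B_iD(G_i\|Q)\le D\Big(\frac{W_{x_i}+W_{u_i}}2\Big\|Q\Big)+h(B_i)\le\psi(c(x_i))+h(B_i).\tag{4.5}$$

Choose $\Delta_0>0$ so that $B_i\ge e^{-\Delta_0}$ implies $1/B_i\le1+\eta$ and $h(B_i)\le\eta$. Call a position *exceptional* if it holds the top letter or if $B_i<e^{-\Delta_0}$. By (4.3) and (4.5), the exceptional positions contribute at most

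$$(1+L/\Delta_0)\,e^L\,\big(C^*(s')+s'n\Gamma+\log(2/\eta)\big)$$

to $D(G\|Q^n)$. This is at most $\eta n$ if $s'$ is small and $n$ is large. The other positions contribute at most $(1+\eta)n(C(\Gamma_j)+4\eta)$. For $\eta$ small enough, therefore,

$$D(G\|Q^n)\le n(C(\Gamma_j)+\varepsilon/2).$$

For $n\ge4/\varepsilon$, Markov's inequality now gives

$$G\{dG/dQ^n\le e^{r_j}\}\ge p\equiv\frac{\varepsilon}{4(C(\Gamma)+\varepsilon)}.$$

Under $G$, the density ratios $dW_{\mathbf x}/dG$ and $dW_{\mathbf u}/dG$ have means at most one, and their product is at least $e^{-2L}$. Outside an event of $G$-probability $p/2$, both are at most $4/p$, and hence both are at least $pe^{-2L}/4$. So on an event of $G$-probability at least $p/2$, all three measures in (4.1) dominate $\frac14pe^{-2L}G$. Thus (4.1) holds with $\rho=p^2e^{-2L}/8$.

(b) By (4.3), $d(W_{\mathbf x},W_{\mathbf u(\mathbf x)})/2\le\sqrt{2L}$. It therefore suffices to show, uniformly in $\mathcal A$, that

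$$\sup_Q\min_\pi\sum_{\mathbf x\in\mathcal F_j}\pi(\mathbf x)\,|W_{\mathbf x}\wedge e^{r_j}Q|\to1.$$

The sum is concave in $Q$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. By Fan's minimax theorem [16], we may choose $Q$ after $\pi$.

For a word drawn from $\pi$, let $X'$ be its top letter and $X''$ the remaining word. Let $Y',Y''$ be their outputs. Let $Q$ be the average, over the $n$ positions, of the product measure with the law of $Y'$ at that position and the law of $Y''$ elsewhere. The sum is then at least

$$\Pr\{i(X';Y')+i(X'';Y'')+\log n\le r_j\}.$$

Since $I(X';Y')\le C(n\Gamma)=o(n)$, Markov's inequality gives $\Pr\{i(X';Y')>n\varepsilon/4\}\to0$. Appending $x_0$ to $X''$ and applying (2.2) at $\Gamma_j$ gives

$$\Pr\{i(X'';Y'')>n(C(\Gamma_j)+\varepsilon/2)\}\to0.$$

Both limits are uniform in $\pi$ and $\mathcal A$. □

**Theorem 4.1 (Converse theorem)** (a) For all $\Gamma,t>0$,

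$$D(0,0,\Gamma)\le\liminf_n\Phi_n(t,\Gamma),\qquad D^\dagger(0,0,\Gamma)\le\limsup_n\Phi_n(t,\Gamma).$$

(b) If the strong converse holds at every cost level and $\mu+\lambda<1$, then $D^\dagger(\mu,\lambda,\Gamma)\le\limsup_n\Phi_n(t,\Gamma)$ for all sufficiently small $t>0$.

*Proof:* Take a sequence of $(n,N_n,\mu_n,\lambda_n,\Gamma)$ codes. Each codeword has finite mutual information, so the joint law of input and output has a density with respect to the product of its marginals. By the $L^1$ law of large numbers, the empirical distribution of enough samples approximates the output arbitrarily well. At the price of adding $1/n$ to the errors, we may thus assume that the $n$th code uses a finite set $\mathcal A$ of letters.

The outputs of distinct codewords are at distance at least $2(1-\mu_n-\lambda_n)$. Their affinities are therefore at most

$$a_n=\sqrt{1-(1-\mu_n-\lambda_n)^2}.$$

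In case (a), $a_n\to0$, and we use Lemma 4.2(a). In case (b), $\limsup a_n<1$, and we use Lemma 4.2(b) with $t$ small. Either way, $a_n\le a<\rho^2$ for some constant $a$ and all large $n$.

Lemma 4.1 and (4.4) now give

$$\begin{aligned}\frac1n\log\log N_n&\le\max_j\Big\{C(\Gamma-\gamma_{j-1})+\frac1nH\Big(n\gamma_j,\frac tn\Big)\Big\}+\varepsilon+o(1)\\&\le\Phi_n(t,\Gamma)+C(\Gamma/J)-C(0)+\varepsilon+o(1),\end{aligned}$$

where the second step uses concavity. Let $n\to\infty$, and then $\varepsilon\to0$ and $J\to\infty$. □

# 5 Fundamental theorem

Define the entropies per unit cost

$$\overline\beta(t)=\limsup_{b\to\infty}\frac{H(b,t/b)}b,\qquad\underline\beta(t)=\liminf_{b\to\infty}\frac{H(b,t/b)}b.$$

Both are nonincreasing in $t$. Let $\overline\beta,\underline\beta$ be their limits as $t\to\infty$, and let $\beta_0=\sup_{t>0}\overline\beta(t)$. In (1.1) we set $T_\infty=\infty$.

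**Theorem 5.1 (Fundamental theorem)** For every channel of Section 2 satisfying (2.1) and every $\Gamma>0$,

$$D(0,0,\Gamma)=\lim_{t\to\infty}\liminf_{n\to\infty}\Phi_n(t,\Gamma),\tag{5.1}$$

$$T_{\underline\beta}(\Gamma)\le D(0,0,\Gamma)\le D^\dagger(0,0,\Gamma)=T_{\overline\beta}(\Gamma).\tag{5.2}$$

If the strong converse holds at every cost level, then also

$$D^\dagger(\mu,\lambda,\Gamma)\le T_{\beta_0}(\Gamma)\qquad(\mu+\lambda<1).\tag{5.3}$$

*Proof:* Theorems 3.1 and 4.1(a) give (5.1), and the same formula for $D^\dagger$ with $\limsup$.

For $\gamma>0$ and $b=n\gamma$, we have $H(n\gamma,t/n)=H(b,t\gamma/b)$. The right-hand side is nondecreasing in $b$, so restricting $b$ to multiples of $\gamma$ does not change its upper or lower growth rate. Hence

$$\limsup_n\frac1nH\Big(n\gamma,\frac tn\Big)=\gamma\,\overline\beta(t\gamma),\tag{5.4}$$

and likewise for $\liminf$ and $\underline\beta$. Fixing $\gamma$ in (3.2) now proves $D\ge T_{\underline\beta}$ and $D^\dagger\ge T_{\overline\beta}$.

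In the other direction, monotonicity of $C$ and $H$ together with (5.4) gives

$$\limsup_n\Phi_n(t,\Gamma)\le\max_{1\le j\le J}\{C(\Gamma-\gamma_{j-1})+\gamma_j\overline\beta(t\gamma_j)\}.$$

Letting $t\to\infty$ and then $J\to\infty$ completes (5.2). For (5.3), use $\overline\beta(t\gamma_j)\le\beta_0$, let $J\to\infty$, and apply Theorem 4.1(b). □

By concavity,

$$T_\beta(\Gamma)=C(\Gamma)\iff\beta\le C'(\Gamma).\tag{5.5}$$

Evaluating the maximum in (1.1) gives the following form of (5.2).

**Corollary 5.1 (Tangent-line law)** Let $\overline\beta<\infty$, and put $\Gamma^*=\sup\{\Gamma>0\mid C'(\Gamma)\ge\overline\beta\}\in[0,\infty]$, with $\sup\emptyset=0$. Then

$$D^\dagger(0,0,\Gamma)=\begin{cases}C(\Gamma)&(\Gamma\le\Gamma^*),\\C(\Gamma^*)+\overline\beta\,(\Gamma-\Gamma^*)&(\Gamma>\Gamma^*).\end{cases}$$

If $\underline\beta=\overline\beta$, the same formula holds for $D(0,0,\Gamma)$.

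# 6 Identification capacity and resolvability with real input

Let $S(\delta,\Gamma)$ be the resolvability of [5]. It is the infimum of the rates $R$ with the following property. For every sequence of inputs on $\mathcal X^n(\Gamma)$, there are lists of $M_n$ words in $\mathcal X^n(\Gamma)$, with $\limsup\frac1n\log M_n\le R$, whose uniform distributions reproduce the outputs with $\limsup d\le\delta$.

The resolvability does not follow the tangent line. We show this by discretizing the output, a device also used by Frey et al. [17], and then counting as in [4].

**Lemma 6.1** If the strong converse holds at $\Gamma$, then $S(\delta,\Gamma)=C(\Gamma)$ for $0\le\delta<1$.

*Proof:* The bound $S\le C$ follows from [5, Theorems 2.3, 4.1].

For the reverse bound, fix $0<R_1<C(\Gamma)$. Choose a partition of $\mathcal Y$ into $q$ cells such that the resulting channel $W'$ has capacity above $R_1$ at cost $\Gamma$. By (3.1), $W'$ has identification codes with vanishing errors and $\log\log N_n\ge nR_1$ for large $n$.

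Let $R_2>S(\delta,\Gamma)$ and $\delta<\delta'<1$. For large $n$, every codeword has a list of at most $e^{nR_2}$ words approximating its output within $\delta'$. Otherwise the offending codewords would form an input sequence contradicting the definition of $S$. The approximation survives the passage from $W$ to $W'$.

Record each list by rounding down the $q$ transition probabilities of each letter to multiples of $n^{-2}$. Two codewords with the same record have $W'$-outputs within $2\delta'+q/n$. The outputs of distinct codewords are at distance tending to 2, so their records differ. Thus

$$N_n\le e^{nR_2}(n^2+1)^{qne^{nR_2}},$$

which gives $R_1\le R_2$. □

Now let $\mathcal X=\mathbf R$. As in [5], let $V_n\supset\mathcal X^n(\Gamma)$ be a cube of edge length $l_n\ge2$. Suppose that the Fisher matrix $F_n(\mathbf x)$, the Hessian of $\mathbf v\mapsto D(W_{\mathbf v}\|W_{\mathbf x})$ at $\mathbf v=\mathbf x$, exists on $V_n$. With $f_n=\sup_{V_n}\|F_n\|$, put

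$$\theta_1=\limsup_n\frac1n\log\log l_n,\qquad\theta_2=\limsup_n\frac1n\log\max\{1,\log f_n\},$$

and $\theta=\max\{\theta_1,\theta_2\}$. Assumptions (6.2) and (6.5) of [5] are $\theta_1=0$ and $\theta_2=0$.

**Lemma 6.2** $\beta_0\le\theta/\Gamma$.

*Proof:* Let $I_n$ be the convex hull of $\{c\le n\Gamma\}$. The segment $I_n\times\{x_0\}^{n-1}$ lies in $V_n$. So $I_n$ has length at most $\sqrt n\,l_n$, and at each $x\in I_n$,

$$\|\sqrt{dW_v}-\sqrt{dW_x}\|_2^2\le D(W_v\|W_x)\le(f_n/2+o(1))(v-x)^2\quad(v\to x).$$

A Lipschitz bound that holds at every point of an interval holds globally. Hence $1-B(W_x,W_{x'})\le f_n(x-x')^2/4$ on $I_n$.

For $\tau\le1$, the inequality $\Delta(x,x')>\tau$ implies $1-B(W_x,W_{x'})>\tau/2$. Therefore

$$K(n\Gamma,\tau)\le1+l_n\sqrt{nf_n/(2\tau)}.$$

Take $\tau=t/n$ and use (5.4). This gives $\Gamma\,\overline\beta(t\Gamma)\le\theta$ for every $t>0$. □

**Theorem 6.1** Let $W$ be a channel of Section 2 with real input that satisfies (2.1) and the strong converse property at every cost level. For $\mu+\lambda<1$ and $0\le\delta<1$,

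$$S(\delta,\Gamma)=C(\Gamma)\le D(\mu,\lambda,\Gamma)\le D^\dagger(\mu,\lambda,\Gamma)\le T_{\theta/\Gamma}(\Gamma).\tag{6.1}$$

In particular, all these quantities coincide whenever

$$\theta\le\Gamma C'(\Gamma).\tag{6.2}$$

*Proof:* Combine (3.1), (5.3), (5.5) and Lemmas 6.1 and 6.2. □

## 6.1 An AWGN channel with a faint side pulse

We now show that neither (6.1) nor (6.2) can be improved. The example adds a weak pulse-position modulation (cf. Wozencraft and Jacobs [18]) to the additive white Gaussian noise (AWGN) channel.

Fix $\alpha,\beta>0$ and a smooth function $g$ supported in $(0,1)$ with $\|g\|_2=1$. Define the smooth functions

$$A(x)=\mathrm{sgn}(x)\sqrt{\alpha\log(1+x^2)},\qquad\omega(x)=x\exp(e^{\beta x^2}).$$

Let $s_1(x),s_2(x),\dots$ be the coordinates of the pulse $s(x)=A(x)\,g(\cdot-\omega(x))$ in an orthonormal basis of $L^2(\mathbf R)$. The channel is

$$Y_0=x+Z_0,\qquad Y_k=s_k(x)+Z_k\quad(k\ge1),\tag{6.3}$$

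with independent standard normal $Z_k$ and the power cost $c(x)=x^2$.

**Theorem 6.2** The channel (6.3) has the strong converse property at every $\Gamma>0$, and

$$\frac12\log(1+\Gamma)\le C(\Gamma)\le\frac{1+\alpha}2\log(1+\Gamma).\tag{6.4}$$

It has $(\theta_1,\theta_2)=(0,\beta\Gamma)$, and after a smooth relabelling of the inputs it has $(\theta_1,\theta_2)=(\beta\Gamma,0)$. For all $\Gamma>0$, $\mu+\lambda<1$ and $0\le\delta<1$,

$$S(\delta,\Gamma)=C(\Gamma),\qquad D(\mu,\lambda,\Gamma)=D^\dagger(\mu,\lambda,\Gamma)=T_\beta(\Gamma).\tag{6.5}$$

Thus $D(\mu,\lambda,\Gamma)>S(\delta,\Gamma)$ exactly when (6.2) fails.

*Proof:* *Capacity.* The lower bound in (6.4) uses $Y_0$ alone. For the upper bound, the outputs are conditionally independent given $X$, and the side outputs have divergence $A(x)^2/2$ from pure noise. Hence

$$I(X;Y)\le I(X;Y_0)+\tfrac12\mathrm EA(X)^2,$$

and Jensen's inequality gives (6.4). In particular, (2.1) holds.

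*Strong converse.* Let $\tilde Q$ be the law under which $Y_0$ is standard Cauchy and the side outputs are independent pure noise. Under $W_x$,

$$\log\frac{dW_x}{d\tilde Q}\le\log\big(\pi(1+Y_0^2)\big)+\xi_x,$$

where $\xi_x$ is normal with mean $A(x)^2/2$ and variance $A(x)^2$. The right-hand side has second moment $O(1+x^2)$.

Take a transmission code of size $M$ in $\mathcal X^n(\Gamma)$, and let $\mathcal A$ be its set of letters. Fix $0<\eta<1/2$ and put $Q=(1-\eta)Q_s+\eta\tilde Q$, with $s$ from (2.4) and $Q_s$ from (2.3). The variable $\log(dW_x/dQ)$ is at most $\log(dW_x/d\tilde Q)+\log(1/\eta)$. It is below $-v$ with probability at most $e^{-v}$. So its second moment is $O(1+x^2)$, uniformly in $\mathcal A$.

For each codeword $\mathbf x$, the variable $\log(dW_{\mathbf x}/dQ^n)$ thus has mean at most $n(C(\Gamma)+3\eta)$ and variance $O(n)$. Split each decoding set according to whether this variable exceeds $n(C(\Gamma)+4\eta)$, and use Chebyshev's inequality. The average probability of correct decoding is then at most

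$$O(1/n)+M^{-1}e^{n(C(\Gamma)+4\eta)}.$$

Since $\eta$ is arbitrary, the strong converse follows.

*Growth rates.* The Fisher matrix is diagonal with entries $F(x_i)$. Since $\int gg'=0$,

$$F(x)=1+A'(x)^2+A(x)^2\omega'(x)^2\|g'\|_2^2.$$

On the cube $[-\sqrt{n\Gamma},\sqrt{n\Gamma}]^n$ this gives $(\theta_1,\theta_2)=(0,\beta\Gamma)$. Now relabel $x$ by the arc length $\int_0^x\sqrt F$, keeping the cost of each letter. The Fisher information becomes 1 and the edge length becomes $\exp(e^{n\beta\Gamma+o(n)})$. This gives $(\beta\Gamma,0)$.

*Separated sets.* For Gaussian shifts,

$$\Delta(x,x')=\tfrac18\big((x-x')^2+\|s(x)-s(x')\|_2^2\big).\tag{6.6}$$

Given $v>0$, choose $x_v>0$ with $A(x_v)^2>4v$. The letters $x\in[x_v,\sqrt b\,]$ for which $\omega(x)$ is an integer have orthogonal pulses, so any two of them have $\Delta>v$. Hence

$$K(b,\tau)\ge\omega(\sqrt b)-\omega(x_v)-1\quad\text{whenever }\tau(1+b)\le v.\tag{6.7}$$

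Taking $\tau=t/b$ and $v=2t$ gives $\underline\beta\ge\beta$. Now (5.2) and (6.1) yield (6.5), and the last assertion follows from (5.5). □

For $\beta<1/2$, (6.4) shows that the critical power $\Gamma^*$ is positive and finite, so both regimes occur on the same channel. As $\alpha\downarrow0$, the capacity and the resolvability tend to $\frac12\log(1+\Gamma)$, whereas

$$D(\mu,\lambda,\Gamma)\to\frac12\log\frac1{2\beta}+\beta(1+\Gamma)-\frac12\qquad\Big(\Gamma\ge\frac1{2\beta}-1\Big).$$

## 6.2 A channel with irregular costs

Finally, we show that the tangent-line law for the ordinary capacity $D$ needs some regularity. In (6.3), take instead a smooth, odd, increasing $\omega$ with

$$\log\log\omega(\sqrt b)=\beta2^k+O(1)\qquad(2^k\le b\le2^{k+1}-1,\ k\ge1).$$

The relations (6.4), (6.6) and (6.7) remain valid.

**Theorem 6.3** For this channel,

$$D(0,0,\Gamma)=C(\Gamma/2)+\beta\Gamma/2\quad\text{whenever }C(\Gamma/2)\le\beta\Gamma/2.\tag{6.8}$$

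In particular, $D(0,0,\cdot)$ is not of the form (1.1) for any slope.

*Proof:* The function $f(\gamma)=C(\Gamma-\gamma)+\beta\gamma$ is concave, and $f(\Gamma)\ge f(\Gamma/2)$ by hypothesis. Hence $f\ge f(\Gamma/2)$ on $[\Gamma/2,\Gamma]$ and $f\le f(\Gamma/2)$ on $[0,\Gamma/2]$.

For each large $n$, some $\gamma\in(\Gamma/2,\Gamma]$ makes $n\gamma$ a power of two. Then (6.7) with $v=t(1+\Gamma)$ gives $\Phi_n(t,\Gamma)\ge f(\Gamma/2)-o(1)$.

Conversely, the curve $x\mapsto(x,s(x))$ has length $O((1+b)(1+\omega(\sqrt b)))$ on $|x|\le\sqrt b$. By (6.6), $K(b,\tau)-1$ is at most this length divided by $\sqrt{8\tau}$. Along $n=\lfloor(2^{k+1}-1)/\Gamma\rfloor$, it follows that

$$\frac1nH\Big(n\gamma,\frac tn\Big)\le\beta\min\{\gamma,\Gamma/2\}+o(1)$$

uniformly in $\gamma\le\Gamma$. Thus $\Phi_n(t,\Gamma)\le f(\Gamma/2)+o(1)$ along this sequence, and (5.1) gives (6.8).

By (6.4), $C$ is unbounded and sublinear. So (6.8) holds for all large $\Gamma$, and its right-hand side is neither sublinear nor eventually affine. Every finite function of the form (1.1) is one or the other. □
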